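# Can Misreporting Help? Marginal Treatment Effects With Discrete Instruments and Repeated Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that misreported treatment data can identify the marginal treatment effect ($MTE$) more tightly than the true treatment does. The treatment is reported $T$ times, and the marginal treatment responses are Lipschitz. Error rates are unknown monotone functions of the resistance to treatment, as when stigma both deters take-up and leads people to hide it. With $J$ classes of error rates, $2J+2$ reports make each class boundary among the compliers equivalent to an extra instrument value. With smoothly varying error rates, the identified set for the $MTE$ of compliers has width of exact order $\sqrt{s}/T+1/T^{2}$, where $s$ is the distance to the nearest propensity score. This holds however rare the errors are, whereas with no errors the set does not shrink. At the propensity score itself, no instrument is needed.

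## 1 Introduction

This paper asks whether a researcher who wants to learn the $MTE$ can be better off with a misreported treatment than with the true one.

The question arises from Acerenza (2024), who bounds the $MTE$ when the instrument is discrete, the treatment is misreported and the marginal treatment responses are Lipschitz. In that analysis the two data problems compound. The discrete instrument reveals only averages over intervals of the resistance $V$, and misreporting blurs the endpoints of those intervals. However, the working example there interprets $V$ as the stigma of receiving food stamps (SNAP), and allows the same stigma to determine who misreports. In that case the errors carry information about the very variable that the instrument cannot resolve.

We show that this information can be extracted when the treatment is reported several times. The researcher needs neither the true treatment nor the error rates. There are three results.

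1. If there are $J$ stigma classes, $2J+2$ reports are exactly as informative about the treatment responses as observing both the true treatment and the class. In an example, six misreported answers halve the sharp bounds available from accurate data.
2. With symmetric errors, closed-form bounds hold for every monotone error rate.
3. If error rates vary smoothly, we find the exact order of the width of the identified set at every point of the complier range. Inside a complier interval, $T$ reports do the work of about $T$ instrument values. At the propensity scores they do the work of about $T^2$. The constants do not depend on the overall misreporting rate.

These gains require an assumption that Acerenza (2024) does not make: given $V$ and the treatment, errors are independent across reports and of the outcomes. The results concern identification, and we do not study estimation.

### Related literature

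*Misreported treatments.* Kreider et al. (2012), Ura (2018) and Tommasi and Zhang (2024) bound average and local effects. Ban, Kédagni and Acerenza (2026) and Possebom (2021) bound the $MTE$ with a continuous instrument. Kane, Rouse and Staiger (1999), Black, Berger and Scott (2000) and Battistin, De Nadai and Sianesi (2014) use repeated reports to correct for misclassification. These papers aim to recover what accurate data would identify. We go beyond that benchmark.

*Discrete instruments and measurements of heterogeneity.* Brinch, Mogstad and Wiswall (2017), Mogstad, Santos and Torgovitsky (2018), Marx (2024) and Tan, Blanchet and Syrgkanis (2026) study the $MTE$ and its averages with limited instrument variation and an observed treatment. Kim et al. (2018) study the identifying power of Lipschitz restrictions.

The idea that measurements of latent heterogeneity can replace instrument variation is not ours. See Carneiro, Hansen and Heckman (2003), Briggs et al. (2020) and Méango (2023), who use auxiliary measurements or stated choices together with the actual choice. Here the only measurements are the errors in reports of an unobserved treatment. They are binary, and their link to $V$ is unknown.

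*Binomial mixtures.* Our first result uses the classical moment argument for finite binomial mixtures (Teicher, 1963). Tian, Kong and Valiant (2017) show that $T$ trials determine a mixing distribution up to Wasserstein distance of order $1/T$. We need something different: a pointwise bound for a regression on the unknown rank of the mixing variable, uniform as errors become rare. The tools are classical (Szegő, 1975), and the shape of our rate is that of the Nikolskii–Timan modulus in polynomial approximation (Timan, 1963).

### Outline of the paper

Section 2 presents the framework and Section 3 the identification results. Section 4 gives a numerical illustration, and Section 5 concludes. The appendix proves Theorem 3 and its corollary.

## 2 Analytical Framework

The model is

$$
\begin{cases}
Y=Y_1D+Y_0(1-D),\\
D=1\{V\le p(Z)\},\\
D_t^*=D(1-\varepsilon_t)+(1-D)\varepsilon_t,\qquad \varepsilon_t=1\{U_t\le e_D(V)\},\qquad t=1,\dots,T.
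\end{cases}
$$

The researcher observes $(Y,D_1^*,\dots,D_T^*,Z)$. All reports concern the same treatment $D$. The function $e_1$ is the false-negative rate and $e_0$ is the false-positive rate.

**Object of interest:** $MTE(v)=m_1(v)-m_0(v)$, where $m_d(v)=E[Y_d\mid V=v]$.

**Assumption 1 (Instrument).** $V$ is uniform on $[0,1]$ and $Y_0,Y_1\in[0,1]$. The instrument is independent of $(Y_0,Y_1,V)$ and takes $K\ge1$ values $z_1,\dots,z_K$. The unknown scores $p_k=p(z_k)$ satisfy $0<p_1<\dots<p_K<1$.

**Assumption 2 (Smoothness).** For a known $b$ and $d=0,1$, $|m_d(v)-m_d(v')|\le b|v-v'|$ for all $v,v'$.

**Assumption 3 (Stigma).** The $U_t$ are i.i.d. uniform and independent of $(Y_0,Y_1,V,Z)$. The unknown functions $e_0,e_1$ take values in $[0,1/2]$. The function $e_1$ is nondecreasing, and $e_0$ is monotone in a known direction.

The case $K=1$ means that there is no instrument. When $e_0=e_1$, the errors are independent of $Z$, and each report follows the model of Acerenza (2024) with the threshold rule for misreporting suggested in that paper's example.

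**Example.** Let $D$ be SNAP receipt in a given year, let $Y$ be food insecurity, and let $V$ be stigma. Bollinger and David (2005) find that errors in reported receipt persist within respondents across interviews. Celhay, Meyer and Mittag (2022) use underreporting as an indicator of stigma. Both are in the spirit of Assumption 3. The ceiling of $1/2$ is a real restriction: Meyer, Mittag and Goerge (2022) find average false-negative rates between 23 and 50 percent, depending on the survey.

A *structure* consists of $p$, $e_0$, $e_1$ and the law of $(Y_0,Y_1)$ given $V$, subject to Assumptions 1–3. Two structures are *equivalent* if they generate the same law of $(Y,D_1^*,\dots,D_T^*)$ given $Z$. The identified set for $MTE(v)$ collects its values over all structures equivalent to the true one. We write $W_T(v)$ for the diameter of this set.

### Identification breakdown

Put $p_0=0$ and $p_{K+1}=1$, and call $I_k=[p_k,p_{k+1}]$ a *cell*. If $D$ is observed, the data depend on the law of $Y_d$ given $V$ only through its averages over cells. A perturbation that integrates to zero on every cell cannot be detected. The same is true for any number of reports when the error rates are constant.

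In general, the relevant quantity is the probability of reporting treatment,

$$\theta=D\,(1-e_1(V))+(1-D)\,e_0(V).$$

Given $(Y,V,Z)$, the reports are i.i.d. Bernoulli$(\theta)$. The functions $\theta^j(1-\theta)^{T-j}$ span the polynomials of degree at most $T$. This gives the first lemma.

**Lemma 1.** *Two structures are equivalent if and only if they agree on*

$$
E[\varphi(Y)Q(\theta)\mid Z=z_k]=\int_0^{p_k}E[\varphi(Y_1)\mid V=v]\,Q(1-e_1(v))\,dv+\int_{p_k}^1E[\varphi(Y_0)\mid V=v]\,Q(e_0(v))\,dv
$$

*for all $k$, all bounded measurable $\varphi$ and all polynomials $Q$ of degree at most $T$.*

Thus varying error rates supply weights that vary within a cell. The difficulty is that the weights are unknown and the two integrals are not observed separately.

To separate them, let $q=4\theta(1-\theta)$, which is twice the probability that two reports disagree. Let

$$B_r(\theta)=\sum_{j>r}\binom{2r+1}{j}\theta^j(1-\theta)^{2r+1-j}$$

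be the probability that a majority of $2r+1$ reports indicate treatment. For $\theta\le1/2$,

$$B_r(\theta)\le4^r\theta^{r+1}(1-\theta)^r=\theta q^r\le q^{r+1}/2.$$

Also $B_r(1-\theta)=1-B_r(\theta)$. Since $\theta\le 1/2$ for the untreated and $\theta\ge1/2$ for the treated, we obtain the second lemma.

**Lemma 2.** *In every structure, $|D-B_r(\theta)|\le q^{r+1}/2$.*

## 3 Identification results

### Identification with finitely many stigma classes

Let $0=a_0<a_1<\dots<a_J=1$, and call $(a_{j-1},a_j]$ class $j$. Suppose the true $e_0$ and $e_1$ are below $1/2$, are constant on each class, and each take $J$ distinct values. The researcher need not know this.

Fix $z_k$. At most one class is split by $p_k$, so $\theta$ takes at most $J+1$ values $\theta_i$. If $T\ge2J+2$, Lemma 1 applies to $\prod_i(\theta-\theta_i)^2$, which has mean zero. Hence $\theta$ is supported on the same points in every equivalent structure. Applying Lemma 1 to the Lagrange polynomials of these points shows that the law of $(Y,\theta)$ given $z_k$ is also the same.

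No $\theta_i$ equals $1/2$. Therefore $D=1\{\theta>1/2\}$ in every equivalent structure, and $p_k$ is identified. Two functions that are monotone in the same direction on an interval, and have the same distribution there, coincide almost everywhere. So $e_1$ is identified on $[0,p_k]$ and $e_0$ on $[p_k,1]$. The class is then the same function of $\theta$ in every equivalent structure, and the law of $(Y,D,\text{class})$ given $Z$ is identified.

Conversely, take any model satisfying Assumptions 1–2 that reproduces this law, and attach the true error rates to it. Then $\theta$ is the same function of $(D,\text{class})$ as under the truth, so the resulting structure is equivalent to the true one. We have proved the following.

**Theorem 1.** *Let Assumptions 1–3 hold, with $J$ classes as above and $T\ge2J+2$. The identified set for $(m_0,m_1)$ equals the set obtained by observing $Y$, $Z$, the true treatment and the class of $V$.*

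**Remark 1.** Suppose $a_1,\dots,a_{J-1}$ lie in $(p_1,p_K)$. The information in Theorem 1 is then the law of $Y_1$ on each piece of $[0,p_K]$, and of $Y_0$ on each piece of $[p_1,1]$, where the pieces are cut by the $p_k$ and the $a_j$. This is exactly what an accurately measured treatment reveals if the instrument has additional values with propensity scores $a_1,\dots,a_{J-1}$.

### Analytical bounds with symmetric errors

Now let $e_0=e_1=e$ be any function allowed by Assumption 3. Then $q=4e(V)(1-e(V))$ is nondecreasing in $V$ and does not depend on the treatment. Disagreement between reports therefore behaves like a baseline covariate.

Fix $1\le k<K$ and write $\Delta[X]=E[X\mid z_{k+1}]-E[X\mid z_k]$. For a polynomial $w$ that is nonnegative on $[0,1]$, define the weighted complier share

$$h(w)=\int_{I_k}w(q(v))\,dv.$$

We have $\Delta[B_r(\theta)w(q)]=\int_{I_k}(1-2B_r(e))\,w(q)\,dv$. By Lemma 2, $h(w)$ lies between

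$$h_l(w)=\Delta[B_r(\theta)w(q)]\qquad\text{and}\qquad h_u(w)=h_l(w)+E[q^{r+1}w(q)].$$

The weighted reduced form is $\Delta[Yw(q)^2]=\int_{I_k}w(q(v))^2MTE(v)\,dv$. If $w$ is nondecreasing on $[0,1]$, then

$$
\int_{I_k}w(q(v))^2(p_{k+1}-v)\,dv=\iint_{v<v'}w(q(v))^2\,dv\,dv'\le\iint_{v<v'}w(q(v))\,w(q(v'))\,dv\,dv'=\frac{h(w)^2}{2},
$$

where $v$ and $v'$ range over $I_k$. The $MTE$ is $2b$-Lipschitz, so

$$\big|\Delta[Yw(q)^2]-h(w^2)\,MTE(p_{k+1})\big|\le b\,h(w)^2.$$

For nonincreasing $w$, the same argument applies at $p_k$. Combining these inequalities gives the next result.

**Theorem 2.** *Let Assumptions 1–3 hold with $e_0=e_1$. Let $w$ be a polynomial that is nonnegative and nondecreasing on $[0,1]$. Suppose $T\ge4\deg w+2r+2$ and $h_l(w^2)>0$. Then*

$$
\min_{h}\frac{\Delta[Yw(q)^2]-b\,h_u(w)^2}{h}\;\le\;MTE(p_{k+1})\;\le\;\max_{h}\frac{\Delta[Yw(q)^2]+b\,h_u(w)^2}{h},
$$

*where $h$ ranges over $\{h_l(w^2),h_u(w^2)\}$. If $w$ is nonincreasing instead, the bounds hold for $MTE(p_k)$.*

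**Remark 2.** The bounds are observable. In each expectation, expand in powers of $\theta$ and replace $\theta^j$ by $D_1^*\cdots D_j^*$. For $w=1$ and $r=0$, $h_l$ is the reported first stage. Other choices replace the complier share in the smoothness term by $h(w)^2/h(w^2)$, which is no larger by the Cauchy–Schwarz inequality. We do not claim that these bounds are sharp.

### Identification with continuous stigma

We now ask how much can be learned when the error rates vary smoothly. Let $\alpha=\Pr(\varepsilon_1=1)>0$ be the misreporting rate.

**Assumption 4 (Regular truth).** There are $A\ge1$ and $\bar e<1/2$ such that every true cell has length at least $1/A$ and, for $d=0,1$, the true error rates satisfy

$$e_d\le\min\{A\alpha,\bar e\},\qquad \alpha/A\le|e_d'|\le A\alpha,\qquad |e_d'(v)-e_d'(v')|\le A\alpha|v-v'|.$$

The researcher does not impose this assumption. Competing structures may have any monotone error rates, including flat and discontinuous ones.

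Lemma 2 allows us to separate treated from untreated people up to an exponentially small error. We then know a number of polynomial moments proportional to $T$ on each cell. Such polynomials resolve distances of order $1/T$ inside an interval and $1/T^2$ at its ends. Accordingly, define

$$\rho_T(v)=\frac{\sqrt{s(v)}}{T}+\frac1{T^2},\qquad s(v)=\min_{1\le k\le K}|v-p_k|.$$

**Theorem 3.** *Let Assumptions 1–4 hold. There are constants $c,C>0$, depending only on $A$ and $\bar e$, such that the following hold for all $T\ge1$ and all $v\in[p_1,p_K]$.*

1. *$W_T(v)\le C\,b\,\rho_T(v)+C\exp(-cT)$.*
2. *Suppose the true $m_1$ is $b_0$-Lipschitz with $b_0<b$. Suppose also that there are $\kappa>0$ and distributions $\nu_0,\nu_1$ on $[0,1]$, with means at least $\kappa$ apart, such that $\Pr(Y_1\in\cdot\mid V=u)\ge\kappa\nu_i$ for all $u$ and $i=0,1$. Then*
$$W_T(v)\ge c\,\kappa\min\{\kappa,b-b_0\}\,\rho_T(v).$$
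*This lower bound holds even if $e_0$, $e_1$ and $p$ are known.*

For a binary outcome, the condition on $\nu_0,\nu_1$ holds whenever $\kappa\le m_1\le1-\kappa$.

**Remark 3.** With an accurate treatment and cells of length $1/N$, the width is of order $b/N$. This is the sense in which $T$ reports are worth $T$ instrument values inside a cell and $T^2$ at its ends. Not knowing the error rates changes only the constant.

**Remark 4.** Taking $K=1$ shows that $MTE(p_1)$ is determined to order $T^{-2}$ without an instrument. The recipients who hide participation most often are those who nearly declined it. They can be compared with the non-recipients who nearly accepted, as in a regression discontinuity design whose running variable is never observed.

**Remark 5.** The constants do not depend on $\alpha$, so identification is discontinuous at $\alpha=0$. This is a statement about populations. As $\alpha\to0$, the law of the data approaches that of accurate reports, so the sample needed to realize the gain grows without bound. High-order moments are also hard to estimate (Tian, Kong and Valiant, 2017).

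The average treatment effect ($ATE$) depends on the responses beyond the complier range, and these are extrapolated from the endpoints. It therefore inherits the faster rate. Let $[ATE_{lb},ATE_{ub}]$ be the range of $\int_0^1(m_1-m_0)$ over $b$-Lipschitz, $[0,1]$-valued functions that agree with the true $m_1$ on $[0,p_K]$ and with the true $m_0$ on $[p_1,1]$. For $K\ge2$, these are the bounds obtained from the true treatment and a continuous instrument covering $[p_1,p_K]$.

**Corollary 1.** *Under Assumptions 1–4, the identified set for the $ATE$ contains $[ATE_{lb},ATE_{ub}]$ and extends at most $C(1+b)T^{-2}$ beyond it.*

**Remark 6.** Both error rates must vary. If $e_0$ is constant, for example zero, only cell averages of $m_0$ enter the data, and $W_T$ need not vanish.

It also matters that $V$ is the only persistent source of errors. Suppose individual error rates could be unrelated to $V$ within cells, and the true outcomes are independent of $V$. Then the data could be reproduced by drawing each person's error rates at random from those of the cell, and the gain would disappear.

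## 4 Illustration: the $MTE$ of SNAP at the margin of participation

Consider a stylized population with a binary instrument, $p_1=1/3$ and $p_2=2/3$. The outcome is binary, with $m_0\equiv0.5$ and $m_1\equiv0.4$, and $b=1/2$. The target is $MTE(2/3)=-0.1$.

*True treatment observed.* A $b$-Lipschitz function with mean zero on $[1/3,2/3]$ is at most $b/6$ in absolute value at $2/3$. A zigzag with mean zero on each third of $[0,1]$ attains this value. Perturbing $m_0$ and $m_1$ in opposite directions gives the sharp bounds $-0.1\pm b/3$.

*Two stigma classes.* Let both error rates be $0.05$ for $V\le1/2$ and $0.20$ for $V>1/2$. By Theorem 1, six reports reveal the means on $[1/2,2/3]$. The same argument, with sixths in place of thirds, gives the sharp bounds $-0.1\pm b/6$.

*Rare errors.* Let $e_0(v)=e_1(v)=\beta\max\{v-1/3,0\}$. Apply Theorem 2 with $w(q)=q^j$, $r=0$ and $T=4j+2$. As $\beta\downarrow0$, the ratios $h_l/h$ and $h_u/h$ tend to one, and $h(w)^2/h(w^2)\to(2j+1)/(3(j+1)^2)$.

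| Data | Bounds on $MTE(2/3)$ | Sharp |
|---|---|---|
| True treatment | $[-0.267,\ 0.067]$ | yes |
| Two classes, $T=6$ | $[-0.183,\ -0.017]$ | yes |
| Rare errors (limit), $T=6$ | $[-0.225,\ 0.025]$ | not claimed |
| Rare errors (limit), $T=10$ | $[-0.193,\ -0.007]$ | not claimed |
| Rare errors (limit), $T=14$ | $[-0.173,\ -0.027]$ | not claimed |

The true treatment does not reveal the sign of the effect. Six misreported answers reveal it in the first design, and ten do in the second.

## 5 Conclusions

When the same unobservable governs participation and misreporting, the errors can supply the variation that a discrete instrument lacks. We found an exact equivalence for finitely many stigma classes, closed-form bounds for symmetric errors, and the exact order of the identified set for smooth error rates. One practical implication is that inconsistent answers should be kept rather than reconciled. Under Assumption 3, replacing them with the true treatment can discard information about treatment effect heterogeneity.

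## Appendix

Throughout, $c$ and $C$ denote positive constants that depend only on $A$ and $\bar e$ and may change from line to line. We write $\|P\|=\sup_{[-1,1]}|P|$.

Given a cell $I=I_k$ and $d\in\{0,1\}$, let $\chi$ be the affine map such that $x(v)=\chi(e_d(v))$ increases from $-1$ to $1$ on $I$. The range of $e_d$ over $I$ has length at least $\alpha/A^2$. Assumption 4 therefore gives

$$|\chi|\le2A^2/\alpha\ \text{ on }[0,1],\qquad c\le x'\le C,\qquad x'\text{ is }C\text{-Lipschitz}.\tag{A.1}$$

### A. Polynomial tools

For $n\ge2$ and $j=1,\dots,n$, let $\phi_j=(2j-1)\pi/(2n)$, $x_j=\cos\phi_j$ and $\sigma_j=\sin\phi_j/n$. The Lagrange polynomials at these Chebyshev nodes satisfy

$$
\ell_j(\cos\phi)=\pm\frac{\sigma_j\cos n\phi}{\cos\phi-x_j}=\frac1n\Big(1+2\sum_{i=1}^{n-1}\cos i\phi_j\cos i\phi\Big).
$$

Hence $\|\ell_j\|\le2$ and $\|(y-x_j)\ell_j(y)\|\le\sigma_j$. The derivative in $\phi$ is at most $n$ in absolute value, so $\ell_j\ge1/2$ when $|\phi-\phi_j|\le1/(2n)$. This range corresponds to an interval of length at least $\sigma_j/2$ in $y=\cos\phi$. It follows that

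$$\int_{-1}^1\ell_j^2\le\int_{\mathbb R}\min\{4,\sigma_j^2/u^2\}\,du=8\sigma_j,\qquad\int_{-1}^1\ell_j^4\ge\sigma_j/32.\tag{A.2}$$

We use the Markov–Stieltjes polynomials (Szegő, 1975, Section 3.411). For each $j$ there are polynomials $P_j^-,P_j^+$ of degree at most $2n-2$ such that, on the whole real line,

$$P_j^-(y)\le1\{y<x_j\}\le1\{y\le x_j\}\le P_j^+(y),\qquad P_j^+-P_j^-=\ell_j^2.\tag{A.3}$$

They interpolate the two indicators at the nodes and have zero derivative at every node other than $x_j$. By (A.3), $\|P_j^\pm\|\le5$.

Finally, put $\sigma(y)=\sqrt{1-y^2}/n+n^{-2}$ on $[-1,1]$. Since $\sin\phi_j\ge1/n$ and $\sqrt{2u}/n\le u+1/(2n^2)$,

$$n^{-2}\le\sigma_j\le\sigma(x_j)\le2\sigma_j,\qquad\sigma(y)\le2\sigma(y')+|y-y'|.\tag{A.4}$$

A Taylor expansion of the cosine, followed by (A.4), gives

$$|\arccos y-\arccos y'|\le\pi/n\ \Longrightarrow\ |y-y'|\le5\sigma(y)\ \text{ and }\ \sigma(y')\le7\sigma(y).\tag{A.5}$$

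### B. Proof of Theorem 3, part 1

Let $\bar q=4\bar e(1-\bar e)<1$, and choose a positive integer $M$ with $(16A^3)^8\bar q^M\le1/2$. Set

$$n=\lfloor T/(24+2M)\rfloor,\qquad r+1=(8+M)n,\qquad\zeta=2^{1-n}.$$

Since $W_T\le2$, we may assume $n\ge2$. Note that $\zeta\le Cn^{-2}\le C\sigma_j$ for every $j$.

Tildes denote an arbitrary structure equivalent to the truth. Fix a cell $I=I_k$ and a value $d$, with $k\le K-1$ if $d=1$ and $k\ge1$ if $d=0$. Let $\tilde I=[\tilde p_k,\tilde p_{k+1}]$ and $\tilde x(v)=\chi(\tilde e_d(v))$. The function $\tilde x$ is nondecreasing, but it may leave $[-1,1]$ on $\tilde I$.

**Step 1: moments on a cell.** Let $P$ have degree at most $4n$ and $\|P\|\le1$. Put $Q(\theta)=P(\chi(1-\theta))$ if $d=1$, and $Q(\theta)=P(\chi(\theta))$ if $d=0$.

Chebyshev's growth bound states that $|P(y)|\le(2\max\{1,|y|\})^{4n}$. With (A.1), it gives $|Q|\le(4A^2/\alpha)^{4n}$ on $[0,1]$. Under the truth, $q\le\min\{4A\alpha,\bar q\}$, so

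$$\tfrac12(1+Q^2)\,q^{r+1}\le(4A^2/\alpha)^{8n}(4A\alpha)^{8n}\,\bar q^{Mn}\le2^{-n}.\tag{A.6}$$

The powers of $\alpha$ cancel, which is why the constants do not depend on it.

For $X\in\{1,Y\}$, Lemma 2 shows that in either structure

$$\big|E[XDQ(\theta)\mid z_i]-E[XB_r(\theta)Q(\theta)\mid z_i]\big|\le\tfrac14E[(1+Q^2)q^{r+1}\mid z_i].$$

The polynomials $B_rQ$ and $(1+Q^2)q^{r+1}$ have degree at most $(24+2M)n\le T$. By Lemma 1, the second term on the left and the right side are the same in both structures. By (A.6), the two structures' values of $E[XDQ(\theta)\mid z_i]$ differ by at most $2^{-n}$. The same holds with $1-D$ in place of $D$. Taking $P=1$ gives $|\tilde p_i-p_i|\le2^{-n}$.

For $d=1$, $E[XDQ(\theta)\mid z_i]$ is the integral of $P(x)$ or $P(x)m_1$ over $[0,p_i]$. For $d=0$, $E[X(1-D)Q(\theta)\mid z_i]$ is the integral of $P(x)$ or $P(x)m_0$ over $[p_i,1]$. Differencing adjacent instrument values where needed, we obtain, for every $P$ of degree at most $4n$,

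$$
\Big|\int_{\tilde I}P(\tilde x)-\int_IP(x)\Big|\le\zeta\|P\|,\qquad\Big|\int_{\tilde I}P(\tilde x)\,\tilde m_d-\int_IP(x)\,m_d\Big|\le\zeta\|P\|.\tag{A.7}
$$

**Step 2: ranks.** Define $v_j\in I$ by $x(v_j)=x_j$, and let $v\in\tilde I$.

If $\tilde x(v)\le x_j$, then $\tilde x\le x_j$ on all of $[\tilde p_k,v]$. By (A.3), (A.7) and (A.2),

$$v-\tilde p_k\le\int_{\tilde I}P_j^+(\tilde x)\le\int_IP_j^+(x)+5\zeta\le v_j-p_k+C\sigma_j.$$

If $\tilde x(v)\ge x_j$, the part of $\tilde I$ where $\tilde x<x_j$ lies in $[\tilde p_k,v]$, and $P_j^-$ gives the corresponding lower bound. Thus

$$\tilde x(v)\le x_j\Rightarrow v\le v_j+C\sigma_j,\qquad\tilde x(v)\ge x_j\Rightarrow v\ge v_j-C\sigma_j.\tag{A.8}$$

Let $y$ be the point of $[-1,1]$ nearest to $\tilde x(v)$, and define $\bar v\in I$ by $x(\bar v)=y$. We claim that $v\le\bar v+C\sigma(y)$. There are two cases.

- If some node is at least $\tilde x(v)$, apply (A.8) to the smallest such node. Its angle is within $\pi/n$ of that of $y$, so (A.5) and (A.1) give the claim.
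- Otherwise, $1-y\le5\sigma(y)$ by (A.5), and the claim follows from $v\le\tilde p_{k+1}\le p_{k+1}+\zeta$.

Symmetrically, $v\ge\bar v-C\sigma(y)$. Combining this with (A.1) and (A.4), we have for every $j$ and every $v\in\tilde I$

$$|v-v_j|\le C\big(\sigma_j+|\tilde x(v)-x_j|\big)\le C\big(\sigma_j+(\tilde x(v)-x_j)^2/\sigma_j\big).\tag{A.9}$$

The right side is a polynomial in $\tilde x(v)$, so its weighted averages are controlled by (A.7).

**Step 3: local averages.** Let $H=\ell_j^4$, $S=\int_IH(x)$ and $\tilde S=\int_{\tilde I}H(\tilde x)$. We have $\|H\|\le16$ and, by (A.2), $c\sigma_j\le S\le C\sigma_j$.

The polynomial $H(y)(y-x_j)^2$ has degree $4n-2$. On $[-1,1]$ it is at most $\sigma_j^2\ell_j^2\le4\sigma_j^2$. Hence (A.7) and (A.2) give

$$|\tilde S-S|\le16\zeta,\qquad\int_{\tilde I}H(\tilde x)(\tilde x-x_j)^2\le C\sigma_j^3.$$

By (A.9), $\int_{\tilde I}H(\tilde x(v))\,|v-v_j|\,dv\le C\sigma_j^2$. Assumption 2 then implies

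$$\Big|\int_{\tilde I}H(\tilde x)\,\tilde m_d-\tilde S\,\tilde m_d(v_j)\Big|\le Cb\sigma_j^2.$$

The same inequality holds for the true structure. Using (A.7) once more, together with $0\le\tilde m_d\le1$,

$$S\,|\tilde m_d(v_j)-m_d(v_j)|\le Cb\sigma_j^2+32\zeta.$$

Therefore $|\tilde m_d(v_j)-m_d(v_j)|\le Cb\sigma_j+Cn^2\zeta$.

**Step 4: all points.** For $v\in I$, choose a node $x_j$ whose angle is within $\pi/n$ of that of $x(v)$. By (A.5), both $|v-v_j|$ and $\sigma_j$ are at most $C\sigma(x(v))$. Also $1-x(v)^2\le C\operatorname{dist}(v,\partial I)$, and $n\ge cT$. Assumption 2 gives

$$|\tilde m_d(v)-m_d(v)|\le Cb\Big(\frac{\sqrt{\operatorname{dist}(v,\partial I)}}{T}+\frac1{T^2}\Big)+C\exp(-cT).\tag{A.10}$$

For each $d$, every $v\in[p_1,p_K]$ belongs to a cell allowed above with $\operatorname{dist}(v,\partial I)=s(v)$. Adding the bounds for $d=0$ and $d=1$ proves part 1. ∎

### C. Proof of Theorem 3, part 2

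Fix $v^*\in[p_1,p_K]$. It suffices to construct a $C$-Lipschitz function $\delta$ on $[0,1]$ that vanishes somewhere and satisfies

$$|\delta(v^*)|\ge c\rho_T(v^*),\qquad\int_I\delta(v)\,Q(e_1(v))\,dv=0\ \text{ for every cell $I$ and }\deg Q\le T.\tag{A.11}$$

To see this, rescale $\delta$ to be 1-Lipschitz, so that $|\delta|\le1$. Add $\min\{\kappa,b-b_0\}\,\delta(v)\,(\nu_1-\nu_0)$ to the law of $Y_1$ given $V=v$, and leave the law of $Y_0$ given $V$, the error rates and $p$ unchanged. The result is a probability law whose mean is $b$-Lipschitz in $v$. By Lemma 1, the new structure is equivalent to the truth. Its $MTE(v^*)$ differs from the true one by at least $\kappa\min\{\kappa,b-b_0\}|\delta(v^*)|$.

On each cell, let $x$ be the map in (A.1) for $d=1$. Suppose $\psi$ is 1-Lipschitz on $[-1,1]$, vanishes somewhere, and is orthogonal to the polynomials of degree at most $T$. Then $\psi(x(v))\,x'(v)$ is $C$-Lipschitz on the cell. By a change of variables, it satisfies the integral condition in (A.11) there.

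**Case 1: $v^*$ near some $p_k$.** The Legendre polynomials satisfy $L_N(\pm1)=(\pm1)^N$ and $\|L_N'\|=N(N+1)/2$. Hence

$$\psi=\frac{L_{T+1}+L_{T+2}}{(T+2)^2}$$

is 1-Lipschitz and orthogonal to polynomials of degree at most $T$, with $\psi(-1)=0$ and $\psi(1)=2/(T+2)^2$.

Set $\delta=\psi(x)\,x'/x'(p_k)$ on $I_{k-1}$ and $\delta=\psi(-x)\,x'/x'(p_k)$ on $I_k$, using each cell's own map $x$. Set $\delta=0$ elsewhere. Then $\delta$ is continuous and $C$-Lipschitz, and $\delta(p_k)=2/(T+2)^2$. So (A.11) holds whenever $s(v^*)\le c_0T^{-2}$, for a small constant $c_0$.

**Case 2: $s(v^*)>c_0T^{-2}$.** In the cell containing $v^*$, write $x(v^*)=\cos\phi$. By reflection we may assume $0<\phi\le\pi/2$. By (A.1), $\sin\phi\ge c\sqrt{s(v^*)}\ge c/T$.

For an integer $N\ge T+3$, define the 1-Lipschitz function

$$\psi_N(\cos\omega)=\int_0^\omega\operatorname{sgn}(\sin Nu)\,\sin u\,du,\qquad 0\le\omega\le\pi.$$

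The sine series of $\operatorname{sgn}(\sin Nu)$ contains only frequencies of at least $N$. If $\deg P\le N-2$, then $P(\cos u)\sin u$ contains only frequencies below $N$. Thus $\psi_N'$ is orthogonal to all such $P$; this is the classical Korkin–Zolotarev property. It follows that $\psi_N(\pm1)=0$. Integration by parts shows that $\psi_N$ is orthogonal to polynomials of degree at most $N-3$, hence to those of degree at most $T$.

Let $\tau$ be the triangular wave with $\tau'(u)=\operatorname{sgn}(\sin Nu)$ and $\tau(0)=-\pi/(2N)$. Its primitive $\Gamma(u)=\int_0^u\tau$ satisfies $|\Gamma|\le\pi^2/(8N^2)$. Integrating by parts twice,

$$\psi_N(\cos\phi)=\tau(\phi)\sin\phi-\Gamma(\phi)\cos\phi-\int_0^\phi\Gamma(u)\sin u\,du,$$

so that

$$|\psi_N(\cos\phi)|\ge|\tau(\phi)|\sin\phi-\frac{\pi^2}{8N^2}.$$

Choose the smallest integer $N\ge\max\{T+3,\pi/\sin\phi\}$ such that $N\phi$ is within $\pi/4$ of a multiple of $\pi$. Successive values of $N\phi$ differ by $\phi\le\pi/2$, so this takes at most $\pi/\phi+1$ steps, and $N\le CT$. For this $N$ we have $|\tau(\phi)|\ge\pi/(4N)$, and therefore

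$$|\psi_N(\cos\phi)|\ge\frac{\pi\sin\phi}{8N}\ge\frac{c\sqrt{s(v^*)}}{T}\ge c\rho_T(v^*).$$

Taking $\delta=\psi_N(x)\,x'$ on this cell, and zero elsewhere, gives (A.11). ∎

### D. Proof of Corollary 1

The law of $Y_1$ for $V>p_K$ and the law of $Y_0$ for $V<p_1$ do not enter the data. They can be chosen as Bernoulli laws with any admissible means. This proves that the identified set contains $[ATE_{lb},ATE_{ub}]$.

For the outer bound, we may again assume $n\ge2$. Step 1 with $P=1$ shows that, in every equivalent structure, $\int_0^{p_K}\tilde m_1$ and $\int_{p_1}^1\tilde m_0$ are within $\zeta$ of their true values. By (A.10), $\tilde m_1(p_K)$ and $\tilde m_0(p_1)$ are within $C(1+b)T^{-2}$ of theirs. So for $v>p_K$, $\tilde m_1(v)$ is within $C(1+b)T^{-2}$ of the interval

$$\big[\max\{0,\,m_1(p_K)-b(v-p_K)\},\ \min\{1,\,m_1(p_K)+b(v-p_K)\}\big].$$

The endpoints of this interval are the extreme admissible extensions of $m_1$. The same argument applies to $\tilde m_0(v)$ for $v<p_1$. Integrating gives the result. ∎
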